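\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Testing Disparate Impact when Applicants Compete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for disparate impact usually assume that each person is judged separately. In hiring, promotion and admission, people compete. We treat every selection rule under which a newcomer never helps a rival and never lowers the number selected. This class contains rankings, quotas and stable matchings with any number of jobs, and the auditor need not know the rule. For the disparate impact realized in the audited pool, the delta-method interval remains correct, with a Berry--Esseen error of optimal order, uniformly over rules and populations. When the number of positions is fixed, we find the pointwise smallest valid $p$-value for the four-fifths rule. For the disparate impact averaged over pools, the usual interval fails, and we determine the sharp asymptotic correction.
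\end{abstract}

{\bf keywords:} Disparate Impact, Exact Test, Stable Matching, Stein's Method

\section{Introduction}
Algorithms now take part in deciding who is hired, promoted or admitted. A standard way to audit them is to divide the selection rate of a protected group by that of a reference group, and to compare the ratio with $4/5$ \cite{Feldman}. An observed ratio is evidence only if its sampling error is controlled. Besse, del Barrio, Gordaliza and Loubes \cite{BBGL} made this case for fair learning and derived delta-method intervals for three families of indexes; see also \cite{Morris} in personnel selection. Later work covers many groups and other criteria \cite{Cherian,Tang}.

These results concern a fixed classifier applied to independent individuals. That model excludes an employer with ten vacancies, since one person's success then causes another's rejection. Real procedures also combine several jobs, several rankings, reserved seats and the applicants' own preferences. The decisions are dependent in a way that the auditor, who may see only a table of counts, cannot model.
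\vskip .1in
Two lines of work bear on this problem. In market design, limit theorems are obtained for a specified mechanism described by a fixed number of converging cutoffs \cite{Azevedo,Agarwal}. In learning theory and stochastic geometry, the fraction of a sample retained by a rule is used to estimate the chance that a new point would be retained. Campi and Garatti \cite{CG} bound the error of this estimate under assumptions weaker than ours; see \cite{GC} for its rate, \cite{Calafiore} for exact laws under further structure, \cite{Simul} for a comparison with uniform order statistics, and \cite{CDH} for mean square bounds. Last and Molchanov \cite{LM} prove normal approximations for Poisson samples, with error terms that must be evaluated for the rule at hand. These works study a single rate or linear statistic. To our knowledge, they give neither an optimal exact comparison of two groups nor a studentized normal approximation that is uniform over the rule.
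\vskip .1in
We obtain both, assuming only two standard axioms of matching theory. There are two main tools. The first is a coupling which turns any such rule into a cutoff rule on independent uniform scores, for all groups at once. The second is an exact Stein identity in which the terms due to competition cancel to first order. We also separate two notions of disparate impact that coincide for a fixed classifier. Competition costs nothing asymptotically for the first, and we compute its exact worst-case cost for the second.

\section{Quantifying unfair treatment under competition}
An applicant $\omega$ is a point of a standard Borel space. It records covariates, a protected attribute $S\in\{0,1\}$ and possibly a label $Y\in\{0,1\}$. The protected group is $S=0$. The law $P_s$ of an applicant of group $s$ is arbitrary, except that it has no atoms; this can be arranged by attaching a lottery number to each person. The \emph{pool} $A$ consists of $n_s$ applicants drawn from $P_s$ for each $s$, all independent, and $n=n_0+n_1$. Random group sizes are covered by conditioning.

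A \emph{rule} is a measurable map that selects a subset $\C(A)\subseteq A$ of every finite set $A$. We write $A+\omega$ for $A\cup\{\omega\}$, and call the rule \emph{competitive} if, for all $A$ and $\omega$,
\[
\text{(C1)}\quad \C(A+\omega)\subseteq \C(A)+\omega,
\qquad\qquad
\text{(C2)}\quad |\C(A+\omega)|\ge|\C(A)|.
\]
These conditions are known as substitutability and the law of aggregate demand \cite{HM}. They leave three possibilities: a newcomer is rejected and nothing changes, or is added to the selected set, or replaces exactly one selected person.

A fixed classifier is competitive, and so is the selection of the $k$ best scores. More generally, take any number of jobs, each with its own capacity and ranking, and let each applicant have a preference list. The set of applicants matched by deferred acceptance \cite{GS} is a competitive rule. Indeed, the outcome does not depend on the order of proposals, so the newcomer may propose last. This starts one chain of rejections, which ends at a vacancy or with one person unmatched. Quotas and reserved seats are special cases.

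Let $N_s$ be the number of selected members of group $s$. The observed index is
\[
T=\frac{N_0/n_0}{N_1/n_1}.
\]
It can be read as an estimate of two different quantities.
\begin{itemize}
\item The pool sets a standard that a candidate has to meet, namely the classifier
\[
g_A(\omega)=\one\{\omega\in\C(A+\omega)\}.
\]
On the members of $A$, it reproduces the actual decisions. The \emph{realized} disparate impact is
\[
DI(g_A)=\frac{p_0}{p_1},\qquad p_s=p_s(A)=P_s(g_A=1).
\]
For a ranking, this is the disparate impact in the population of the passing score that was in fact applied. Like the risk of a trained classifier, it is random and unobserved.
\item The \emph{average} disparate impact describes the procedure over repeated pools:
\[
\overline{DI}=\frac{\E N_0/n_0}{\E N_1/n_1}.
\]
\end{itemize}
For a fixed classifier, both equal the index of \cite{BBGL}. In general $g_A$ is fitted to the very sample used for the audit, and it may have as many cutoffs as there are selected people.

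\section{Exact tests and confidence intervals for competitive rules}
All proofs are in the Appendix. We write $Z$ for a standard Gaussian variable, $\Phi$ for its distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For each $s$, let $U_{s,1}<\dots<U_{s,n_s}$ be the order statistics of $n_s$ independent uniform variables on $[0,1]$, the groups being independent. Set $U_{s,0}=0$ and $U_{s,n_s+1}=1$.

\begin{theo}[Hidden uniform scores]\label{th:coupling}
For every competitive rule and any finite number of groups, the vector $(N_s,p_s)_s$ can be coupled with these order statistics so that, almost surely,
\[
U_{s,N_s}\le p_s\le U_{s,N_s+1}\qquad\text{for all } s.
\]
\end{theo}

Thus any confidence band for a uniform sample applies. For instance, by \cite{Massart}, with probability at least $1-\alpha$ both groups satisfy $|N_s/n_s-p_s|\le\sqrt{\log(4/\alpha)/(2n_s)}$. The cutoffs $p_s$ depend on the scores, so the theorem does not say that $N_s$ is binomial.
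\vskip .1in
Suppose now that exactly $k$ positions are filled, and that we wish to show $DI(g_A)<\beta$, for instance with $\beta=4/5$. Fix $n_0,n_1,k$ and $\beta>0$. Call a function $r(N_0)\in[0,1]$ a \emph{valid $p$-value} if the probability of a false finding satisfies
\begin{equation}\label{eq:valid}
\p\big(r(N_0)\le\alpha\ \text{ and }\ p_0\ge\beta p_1\big)\le\alpha,\qquad 0\le\alpha\le1,
\end{equation}
for all $P_0,P_1$ and all competitive rules with $N_0+N_1=k$ almost surely.

\begin{theo}[The optimal exact test]\label{th:test}
For $\max(0,k-n_1)\le j\le\min(k,n_0)$, set
\[
\pi_\beta(j)=\p\big(U_{0,j+1}\ge\beta\,U_{1,k-j}\big).
\]
Then $\pi_\beta(N_0)$ is a valid $p$-value. Every valid $p$-value satisfies $r(j)\ge\pi_\beta(j)$ for all such $j$.
\end{theo}

The formula compares two independent Beta variables. It is the melded $p$-value that Fay, Proschan and Brittain \cite{FPB} proposed for independent binomial samples. Its validity and optimality under competition are what is new here. For $\beta=1$ it is the one-sided $p$-value of Fisher's exact test \cite{Altham}. That test is often criticized as conservative, but in the present model its $p$-value cannot be lowered at a single table. To certify instead that $DI(g_A)>\beta$, as in \cite{BBGL}, exchange the groups and use $1/\beta$.
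\vskip .1in
We turn to confidence intervals, and no longer fix the number selected. With its variance estimated by plug-in, the interval of \cite{BBGL} is $T(1\pm z_{1-\alpha/2}\,\hat\sigma)$, where
\[
\hat\sigma^2=\frac1{N_0}-\frac1{n_0}+\frac1{N_1}-\frac1{n_1}.
\]
Put $W=(T-DI(g_A))/(T\hat\sigma)$, with $W=0$ when this is undefined. For $m\ge1$ and $0<\eta<1$, consider the observable event
\[
\G=\{m\le N_s\le(1-\eta)n_s\ \text{ for } s=0,1\}.
\]

\begin{theo}[A universal Berry--Esseen bound]\label{th:BE}
There is a constant $c_\eta$, depending only on $\eta$, such that for every competitive rule and all $P_0,P_1,n_0,n_1,m$,
\begin{equation}\label{eq:BE1}
\sup_y|\p(W\le y)-\Phi(y)|\le\frac{c_\eta}{\sqrt m}+\p(\G^c).
\end{equation}
Moreover, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:BE2}
\p\big(\G\cap\{|W|>z_{1-\alpha/2}\}\big)\le\alpha+\frac{c_\eta}{\sqrt m}.
\end{equation}
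\end{theo}

By \eqref{eq:BE2}, an auditor who reports the interval only when $\G$ occurs needs no further assumption. Selection may be rare, the groups may be arbitrarily unbalanced, and $DI(g_A)$ need not be concentrated near any constant. The order $m^{-1/2}$ cannot be improved even for a fixed classifier: if $n_0=n_1$ and $p_0=p_1=1/2$, then $W$ has an atom of order $n^{-1/2}$ at zero.

The other indexes of \cite{BBGL} compare error rates and predictive values. They are covered by the following limit theorem.

\begin{theo}[The full table]\label{th:table}
Let the $n$ applicants be i.i.d., with a fixed law for $(S,Y)$ that charges all four values. The rest of their law and the competitive rule may vary with $n$. Let $\hat\theta_n\in\mathbb R^8$ be the empirical distribution of $(S,Y,g_A)$ in the pool, and let $\theta_n$ be its distribution, given $A$, for a new applicant. If $\E\hat\theta_n\to\theta$, then $\hat\theta_n\to\theta$ in probability and
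\[
\sqrt n\,(\hat\theta_n-\theta_n)\xrightarrow{d}N\big(0,\operatorname{diag}(\theta)-\theta\theta^T\big).
\]
\end{theo}

This is the multinomial covariance of independent decisions. Hence the delta-method interval has the right limiting coverage for every index of $g_A$ that is continuously differentiable near $\theta$ and has a positive limiting variance.
\vskip .1in
The average index behaves differently. Let $V(u)=u(1-u)$ for $u\le1/2$ and $V(u)=1/4$ otherwise. Define
\[
\bar\sigma=\Big(\frac1{N_0}+\frac1{N_1}\Big)\sqrt{n_0V\Big(\frac{N_0}{n_0}\Big)+n_1V\Big(\frac{N_1}{n_1}\Big)},
\qquad \gamma_\alpha=\E\max(Z,z_{1-\alpha}).
\]

\begin{theo}[The sharp correction for the average index]\label{th:avg}
Consider a sequence of populations and competitive rules with $N_0+N_1=k_n$ almost surely. Suppose that $n\to\infty$, that $n_s/n$ has a positive limit and that $\E N_s/n_s\to\bar p_s\in(0,1)$, for $s=0,1$. Then, for each sign and each $\alpha\in(0,1)$,
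\[
\limsup_{n\to\infty}\ \p\Big(\pm\frac{T-\overline{DI}}{T\bar\sigma}\ge\gamma_\alpha\Big)\le\alpha .
\]
For each sign and all values of these limits, the statement becomes false if $\gamma_\alpha$ is replaced by a smaller number.
\end{theo}

The critical value hardly changes, since $\gamma_{0.025}\approx1.969$. The scale does: we have $\bar\sigma>\hat\sigma$, and for equal selection rates below one half, $\bar\sigma/\hat\sigma=n/\sqrt{n_0n_1}\ge2$. The usual confidence limits are therefore not valid for $\overline{DI}$.

\section{Using the tests on examples}
In the lieutenant examination described in \emph{Ricci v.\ DeStefano} \cite{Ricci}, there were $n_1=43$ white candidates and $n_0=34$ Black or Hispanic candidates. The top $k=10$ were eligible for immediate promotion, and all were white. Here $T=0$ and the delta method is unavailable. If the candidates are regarded as independent draws from their groups, Theorem~\ref{th:test} gives
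\[
\pi_{4/5}(0)=\E\big(1-\tfrac45U_{1,10}\big)^{34}\approx0.005 .
\]
This is evidence that the standard applied violates the four-fifths rule, which is only one element of a legal finding \cite{Watkins}.

Next, imagine a centralized admission with $n_0=10{,}000$, $n_1=40{,}000$, $N_0=750$ and $N_1=4250$. Then $T\approx0.71$, and the asymptotic $95\%$ intervals are
\[
DI(g_A)\in[0.65,\,0.76],\qquad \overline{DI}\in[0.56,\,0.85].
\]
The first shows that this year's standard falls below $4/5$. The second does not allow the same conclusion about the procedure in the long run.
\vskip .1in
Finally, neither axiom can be removed from Theorem~\ref{th:BE}. In both examples below, $n_0=n_1\to\infty$, scores are uniform, and low scores are preferred.
\begin{itemize}
\item Fill $n_0$ positions, and let the fractional part of the sum of all lottery numbers decide, with equal chances, which group receives two thirds of them. Unused positions pass to the other group, so (C2) holds. A newcomer redraws the lottery. Hence $DI(g_A)\to1$, whereas $T$ is close to $1/2$ or $2$.
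\item Select the members of group $1$ with score below $1/2$. In group $0$, go down the ranking and stop after the first $j\ge m$ such that $n_0U_{0,j}\le j-x\sqrt j$, or after $\lfloor\sqrt{n_0}\rfloor$ people if that comes first. Then (C1) holds and $p_0=U_{0,N_0}$. For fixed $m$ and $x>0$, the law of the iterated logarithm shows that the first kind of stop occurs with probability tending to one. Thus $\p(\G)\to1$ for $\eta<1/2$, while $W\ge x-o_{\p}(1)$.
\end{itemize}

\section{Conclusions}
Inference on disparate impact does not require independent decisions. Under (C1) and (C2), the classical interval keeps its width and its order of accuracy, provided that it is read as a statement about the standard realized in the pool. A statement about the average over pools needs the wider limits of Theorem~\ref{th:avg}.

Some limitations remain. The applicants are still assumed independent, and we have not computed $c_\eta$. The exact test requires a fixed total and a threshold $\beta$ chosen in advance. Since $DI(g_A)$ is random, we do not claim that inverting this test gives an interval with exact coverage.

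\section{Appendix}
We first record some standard consequences of the axioms; compare \cite{AS}. Iterating (C1) gives
\begin{equation}\label{eq:sub}
\C(A)\cap B\subseteq\C(B)\qquad\text{whenever } B\subseteq A.
\end{equation}

\begin{lemma}\label{lem:basic}
A competitive rule has the following properties.
\begin{enumerate}
\item[(a)] If $\C(A)\subseteq B\subseteq A$, then $\C(B)=\C(A)$.
\item[(b)] $\C(A+\omega)=\C(\C(A)+\omega)$.
\item[(c)] For $B\subseteq A$, we have $\C(A)=B$ if and only if $\C(B)=B$ and $g_B=0$ on $A\setminus B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), \eqref{eq:sub} gives $\C(A)\subseteq\C(B)$, and (C2) gives $|\C(B)|\le|\C(A)|$. For (b), apply (a) to $\C(A+\omega)\subseteq\C(A)+\omega\subseteq A+\omega$. The direct implication in (c) follows from (a). Conversely, if $g_B=0$ on $A\setminus B$, then $\C(A)\subseteq B$ by \eqref{eq:sub}, and so $\C(A)=\C(B)$ by (a).
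\end{proof}

\subsection*{Proof of Theorem~\ref{th:coupling}}
We show that the rule can be carried out by making offers, one at a time, to a whole population. That sequential exploration produces uniform spacings is the idea behind statistically equivalent blocks \cite{Tukey,Kemperman}.

Let $L$ be large. For each $s$, draw an i.i.d.\ sample $E_s$ of size $L$ from $P_s$, and let $E=\bigcup_sE_s$. Form $A$ by choosing a uniformly random subset of size $n_s$ in each $E_s$. It has the required law.

Start with $F=E$ and $Q=\emptyset$. As long as $\C(F)\setminus Q$ is nonempty, examine its element $\omega$ of smallest index: add $\omega$ to $Q$, and remove it from $F$ if $\omega\notin A$. Throughout, $Q\cap F\subseteq A\subseteq F$. At the end $\C(F)\subseteq Q\cap F\subseteq A$, and we claim that
\begin{equation}\label{eq:Q}
Q=\{\omega\in E:g_A(\omega)=1\}.
\end{equation}
An examined $\omega$ was selected from a set containing $A+\omega$, so $g_A(\omega)=1$ by \eqref{eq:sub}. If $\omega$ was not examined, the final set $F$ satisfies $\C(F)\subseteq A+\omega\subseteq F$. Then $\C(A+\omega)=\C(F)\subseteq Q$ by Lemma~\ref{lem:basic}(a), and $g_A(\omega)=0$. This proves \eqref{eq:Q}.

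Now examine the remaining elements of $E$ in the order of their indices. For each group, record the answers $\one\{\omega\in A\}$ in the order obtained. This gives a binary word of length $L$ with $n_s$ ones. Given $E$, these words determine the whole run, because past answers determine the next element, and its answer is the next unread letter of its group's word. The map from pools to tuples of words is thus injective. Both sets have $\prod_s\binom L{n_s}$ elements, so the words are independent and uniformly distributed.

Let $\tau_{s,j}$ be the position of the $j$th one in word $s$, with $\tau_{s,0}=0$ and $\tau_{s,n_s+1}=L$. Since $Q\cap A=\C(A)$ by \eqref{eq:Q},
\[
\tau_{s,N_s}\le|Q\cap E_s|\le\tau_{s,N_s+1}.
\]
As $L\to\infty$, the array $(\tau_{s,j}/L)$ converges in law to $(U_{s,j})$. The points of $E_s\setminus A$ are i.i.d.\ and independent of $A$, so \eqref{eq:Q} gives $|Q\cap E_s|/L-p_s\to0$ in probability. The law of $(N_s,p_s)_s$ does not depend on $L$. Any subsequential limit of the joint laws is therefore the required coupling. \qed

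\subsection*{Proof of Theorem~\ref{th:test}}
The function $\pi_\beta$ is nondecreasing. Let $c$ be the largest $j$ with $\pi_\beta(j)\le\alpha$; if there is none, the test never rejects. In the coupling of Theorem~\ref{th:coupling}, the event $\{N_0\le c,\ p_0\ge\beta p_1\}$ implies
\[
U_{0,c+1}\ge U_{0,N_0+1}\ge p_0\ge\beta p_1\ge\beta U_{1,N_1}\ge\beta U_{1,k-c}.
\]
Its probability is thus at most $\pi_\beta(c)\le\alpha$.

For optimality, we construct for each $j$ a rule such that
\begin{equation}\label{eq:attain}
\p(N_0=j,\ p_0\ge\beta p_1)\ge\pi_\beta(j).
\end{equation}
Then \eqref{eq:valid} with $\alpha=r(j)$ gives $r(j)\ge\pi_\beta(j)$. Give everybody a uniform score, low scores being preferred. If $j=k$, reserve all positions for group $0$; then $p_1=0$ and \eqref{eq:attain} holds.

If $j<k$, reserve $j$ positions for group $0$ and $k-j-1$ for group $1$. The last position goes to the lowest remaining score, after the scores of group $0$ have been divided by $\beta$. This is deferred acceptance with three jobs, so it is competitive, and it fills $k$ positions. Consider the event $U_{0,j+1}>\beta U_{1,k-j}$, which has probability $\pi_\beta(j)$. On it, the last position goes to group $1$, so $N_0=j$. A newcomer of group $1$ with score above $U_{1,k-j}$ is rejected. A newcomer of group $0$ with score below $\beta U_{1,k-j}$ either takes a reserved position or wins the last one. Hence $p_0\ge\beta U_{1,k-j}\ge\beta p_1$, which proves \eqref{eq:attain}. \qed

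\subsection*{Proof of Theorem~\ref{th:BE}}
Write $N=(N_0,N_1)$, $p=(p_0,p_1)$, $q_s=1-p_s$ and $R_s=n_s-N_s$, and let $e_0,e_1$ be the coordinate vectors. Given the pool, let $d_{st}$ be the probability that a newcomer of group $s$ replaces a member of group $t$. Let $d_{s*}$ be the probability that this newcomer is selected without replacing anyone. Then
\[
d_{s*}+d_{s0}+d_{s1}=p_s,
\]
and by Lemma~\ref{lem:basic} all these quantities depend only on $\C(A)$.

\begin{lemma}[Stein identity]\label{lem:stein}
Let $f(i,\cdot)\in C^1([0,1]^2)$ for $i\in\mathbb Z^2$, with $f(i,\cdot)=0$ unless $0\le i_t<n_t$ for both $t$. Then, for $s=0,1$,
\begin{multline}\label{eq:stein}
\E\big[N_sq_sf(N-e_s,p)\big]=\E\big[R_sd_{s*}f(N,p)\big]\\
+\sum_t\E\Big[(R_s+\one_{s=t})\,d_{st}\Big(f(N-e_t,p)-\frac{q_t}{R_t+1}\,\partial_{p_t}f(N-e_t,p)\Big)\Big].
\end{multline}
\end{lemma}
Without competition $d_{s*}=p_s$, and this is the binomial identity of \cite{Ehm}.

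\begin{proof}
For $i\in\mathbb N^2$, let $B$ be a random pool with sizes $i$, and set $\langle F\rangle_i=\E[F(B)\one\{\C(B)=B\}]$. We use multi-index notation. By Lemma~\ref{lem:basic}(c), a pool $A$ with arbitrary sizes $\nu\ge i$ satisfies
\begin{equation}\label{eq:sampling}
\E\big[F(\C(A))\one\{N=i\}\big]=\binom\nu i\langle q^{\nu-i}F\rangle_i .
\end{equation}
Formulas of this kind also underlie \cite{CG,LM}.

Add a newcomer of group $s$. The new counts equal $i+e_s$ in the following disjoint cases: the old counts were $i+e_s$ and the newcomer is rejected; they were $i$ and the newcomer is added; they were $i+e_t$ and the newcomer replaces a member of group $t$. Therefore
\begin{multline*}
\binom{\nu+e_s}{i+e_s}\langle q^{\nu-i}\rangle_{i+e_s}
=\binom\nu{i+e_s}\langle q^{\nu-i}\rangle_{i+e_s}+\binom\nu i\langle d_{s*}q^{\nu-i}\rangle_i\\
+\sum_t\binom\nu{i+e_t}\langle d_{st}q^{\nu-i-e_t}\rangle_{i+e_t},
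\end{multline*}
where terms with a zero binomial coefficient are omitted. Apply Pascal's rule and divide by $\binom\nu i$. For $\varphi(p)=q^{\nu-i}$ we obtain
\begin{equation}\label{eq:local}
\langle\varphi\rangle_{i+e_s}=\langle d_{s*}\varphi\rangle_i-\sum_t\frac{\langle d_{st}\,\partial_{p_t}\varphi\rangle_{i+e_t}}{i_t+1}.
\end{equation}
As $\nu\ge i$ is arbitrary, \eqref{eq:local} holds for all polynomials, and by density for all $\varphi\in C^1([0,1]^2)$.

Now let $\nu=(n_0,n_1)$ and $\varphi=(n_s-i_s)\binom\nu iq^{\nu-i}f(i,p)$, where $0\le i_t<n_t$ for both $t$. We have $(n_s-i_s)\binom\nu i=(i_s+1)\binom\nu{i+e_s}$ and
\[
-\frac{\partial_{p_t}\varphi}{i_t+1}=(n_s-i_s)\binom\nu{i+e_t}q^{\nu-i-e_t}\Big(f-\frac{q_t}{n_t-i_t}\partial_{p_t}f\Big)(i,p).
\]
Summing \eqref{eq:local} over $i$ and using \eqref{eq:sampling} gives \eqref{eq:stein}.
\end{proof}

The last term of \eqref{eq:stein} lowers both $N_t$ and $n_tp_t$ by about one unit, which leaves $W$ unchanged to first order. We now make this cancellation quantitative. All implied constants depend only on $\eta$. We may assume that $m$ is large in terms of $\eta$, since otherwise the theorem is trivial.

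\medskip\noindent{\bf Step 1: localization.}
We use real variables $x,\mu\in(0,\infty)^2$, to be evaluated at $x=N$ and $\mu_s=n_sp_s$, so that $q_s=1-\mu_s/n_s$. Put $\ell=\min_sx_s$, $\rho=\max_s|\mu_s/x_s-1|$ and, for $r=1,2,3,4$,
\[
D_r=\big\{m/r\le x_s\le(1-\eta/r)n_s\ \text{ for } s=0,1,\quad\rho\le r\eta/64\big\}.
\]
On $D_4$ we have $q_s\ge\eta/8$. For large $m$, moving $x$ by at most one unit takes $D_r$ into $D_{r+1}$.

The sequence $(n_s+1)U_{s,j}/j$, $1\le j\le n_s+1$, is a reverse martingale with mean $1$ and variance at most $1/j$. Doob's inequality over $j\ge m/4$ and Theorem~\ref{th:coupling} thus give
\begin{equation}\label{eq:rho}
\E\big[\rho\,\one\{\min_sN_s\ge m/4\}\big]=O(m^{-1/2}).
\end{equation}
Choose a smooth cutoff $\zeta=\prod_s\zeta_1(x_s/m)\zeta_2(x_s/n_s)\zeta_3(\mu_s/x_s)$, with values in $[0,1]$, equal to $1$ on $D_1$ and to $0$ outside $D_2$. The functions $\zeta_1,\zeta_2,\zeta_3$ depend only on $\eta$.

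\medskip\noindent{\bf Step 2: derivatives of $W$.}
Let $\sigma(x)^2=\sum_s(1/x_s-1/n_s)$ and
\[
b=\frac{\mu_0}{x_0\sigma(x)},\qquad \Lambda=\frac{x_0}{\mu_0}-\frac{x_1}{\mu_1},\qquad a_s=\frac{(-1)^sb}{\mu_s}.
\]
Then, exactly,
\[
W=b\Lambda=\sum_sa_s(x_s-\mu_s).
\]
The following estimates hold on $D_4$. We have $\sigma^2\asymp1/\ell$, so that $b\asymp\sqrt\ell$ and $|a_s|\asymp\sqrt\ell/x_s$. Up to order two, each differentiation in $x_t$ or $\mu_t$ multiplies the bounds $\sqrt\ell$, $\sqrt\ell/x_s$, $1$, $1$ for $b$, $a_s$, $\zeta$, $\Lambda$ by $O(1/x_t)$. Since also $\Lambda=O(\rho)$,
\begin{equation}\label{eq:dW}
\begin{gathered}
\partial_{x_t}W=a_t(1+O(\rho)),\qquad \partial_{\mu_t}W=-a_t(1+O(\rho)),\\
W=O(\sqrt\ell\,\rho),\qquad \partial^2W=O(\ell^{-3/2}),
\end{gathered}
\end{equation}
where $\partial^2$ is any second derivative. Using $q_s=(1-x_s/n_s)(1+O(\rho))$, we also get
\begin{equation}\label{eq:var}
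\begin{gathered}
x_sa_sa_t=O(1),\qquad \sum_sx_sq_sa_s^2=1+O(\rho),\\
\kappa_t:=\frac{n_t-\mu_t}{n_t-x_t+1}=1+O(\rho+1/m).
\end{gathered}
\end{equation}

\medskip\noindent{\bf Step 3: test functions.}
Let $\lambda=K/\sqrt m$, where $K\ge1$ will be chosen later; implied constants will not depend on $K$. Fix $y$. Let $h$ be smooth and nonincreasing, equal to $1$ on $(-\infty,y]$ and to $0$ on $[y+\lambda,\infty)$, with $|h'|\le2/\lambda$. The bounded solution of
\[
\psi'(w)-w\psi(w)=h(w)-\E h(Z)
\]
satisfies $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$ \cite[Lemma 2.4]{CGS}. Differentiating the equation gives
\[
|\psi''(w)|\le2+2|w|+2\lambda^{-1}\one\{y\le w\le y+\lambda\}.
\]
Define $f_s=\zeta a_s\psi(W)$, extended by zero outside $D_2$. On $D_4$, by \eqref{eq:dW} and \eqref{eq:var},
\begin{equation}\label{eq:df}
\begin{aligned}
x_s\partial_{x_t}f_s&=\zeta x_sa_sa_t\psi'(W)+O(\rho+m^{-1/2}),\\
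x_s\partial_{\mu_t}f_s&=-\zeta x_sa_sa_t\psi'(W)+O(\rho+m^{-1/2}),\\
x_s\partial^2f_s&=O\big(\zeta|\psi''(W)|\ell^{-1/2}+\ell^{-1}\big).
\end{aligned}
\end{equation}
Starting from $(x,\mu)\in D_3$, a move of at most one unit in $x$ changes $\zeta$ and $\rho$ by $O(1/m)$, and $W$ by $O(m^{-1/2})$. Take $K$ large enough that the last change is at most $\lambda$. Along such a move we then have $x_s\partial^2f_s=O(\varepsilon)$, where
\[
\varepsilon=\rho+m^{-1/2}+K^{-1}\zeta\,\one\{y-\lambda\le W\le y+2\lambda\}
\]
is evaluated at the starting point.

\medskip\noindent{\bf Step 4: cancellation.}
Apply Lemma~\ref{lem:stein} to $f_s$. The operator $q_t(R_t+1)^{-1}\partial_{p_t}$ becomes $\kappa_t\partial_{\mu_t}$, with $\kappa_t$ evaluated at $(N,\mu)$. All integrands vanish unless $(N,\mu)\in D_3$. On that event, Taylor's formula, \eqref{eq:var} and \eqref{eq:df} give
\begin{align*}
N_sq_sf_s(N-e_s,\mu)&=N_sq_sf_s-\zeta N_sq_sa_s^2\psi'(W)+O(\varepsilon),\\
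f_s(N-e_t,\mu)-\kappa_t\partial_{\mu_t}f_s(N-e_t,\mu)&=f_s-\partial_{x_t}f_s-\kappa_t\partial_{\mu_t}f_s+O(\varepsilon/N_s)\\
&=f_s+O(\varepsilon/N_s),
\end{align*}
where functions without arguments are evaluated at $(N,\mu)$. The weights $R_sd_{s*}$ and $(R_s+\one_{s=t})d_{st}$ in \eqref{eq:stein} are nonnegative, and their sum is $R_sp_s+d_{ss}=O(N_s)$. As $f_s=O(m^{-1/2})$, the total integrand on the right of \eqref{eq:stein} is $R_sp_sf_s+O(\varepsilon)$. The unknown probabilities $d_{st}$ have disappeared.

Since $N_sq_s-R_sp_s=N_s-\mu_s$, summing over $s$ and using \eqref{eq:var} yields
\[
\E\big[\zeta\,(W\psi(W)-\psi'(W))\big]=O\big(\E[\varepsilon\one_{D_3}]\big).
\]
By \eqref{eq:rho}, there is therefore a constant $c=c(\eta)$ such that
\begin{equation}\label{eq:smooth}
\big|\E[\zeta\,(h(W)-\E h(Z))]\big|\le\frac c{\sqrt m}+\frac cK\,\E\big[\zeta\,\one\{y-\lambda\le W\le y+2\lambda\}\big].
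\end{equation}

\medskip\noindent{\bf Step 5: removing the smoothing.}
We close the estimate by the usual recursive device, as in \cite{Bolthausen}. Let
\[
\Delta=\sup_y\big|\E[\zeta\,(\one\{W\le y\}-\Phi(y))]\big|.
\]
The last expectation in \eqref{eq:smooth} is at most $3\lambda+2\Delta$. Bounding an indicator above and below by two translates of $h$, we find
\[
\Delta\le\lambda+\frac c{\sqrt m}+\frac cK(3\lambda+2\Delta).
\]
Fix $K=K(\eta)\ge4c$. Then $\Delta=O(m^{-1/2})$. Finally, $\zeta=1$ on $\G\cap\{\rho\le\eta/64\}$, so \eqref{eq:rho} and Markov's inequality give $\E[(1-\zeta)\one_\G]=O(m^{-1/2})$. The left side of \eqref{eq:BE1} is at most $\Delta+\E(1-\zeta)$, and that of \eqref{eq:BE2} is at most $\alpha+2\Delta+\E[(1-\zeta)\one_\G]$. Both claims follow. \qed

\subsection*{Proof of Theorem~\ref{th:table}}
Replacing one applicant changes the decisions of at most two others. By the Efron--Stein inequality, each coordinate of $\hat\theta_n$ has variance $O(1/n)$, so $\hat\theta_n\to\theta$ in probability.

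Apply Theorem~\ref{th:coupling} to the four groups defined by $(S,Y)$, conditionally on their sizes. We obtain the empirical measure of $n$ i.i.d.\ pairs, each made of a group and an independent uniform score. For each group $s$, the number of pairs in $\{s\}\times[0,p_s]$ differs from $N_s$ by at most one. Up to $O(n^{-1/2})$, the vector $\sqrt n(\hat\theta_n-\theta_n)$ is thus the empirical process of these pairs, evaluated at the sets $\{s\}\times[0,p_s]$ and $\{s\}\times(p_s,1]$. By the Glivenko--Cantelli theorem and the convergence of $\hat\theta_n$, each $p_s$ converges in probability to a constant. Asymptotic equicontinuity of the empirical process allows us to replace $p_s$ by that constant. The multinomial central limit theorem concludes. \qed

\subsection*{Proof of Theorem~\ref{th:avg}}
Let $v=\sum_sn_sV(\bar p_s)$ and $\xi_n=(N_0-\E N_0)/\sqrt v$. By the Efron--Stein inequality, $\xi_n$ is bounded in $L^2$. Moreover
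\[
1-\frac{\overline{DI}}T=\frac{k_n(N_0-\E N_0)}{N_0\,\E N_1},
\]
so the statistic in the theorem equals $\xi_n+o_\p(1)$. Exchanging the groups changes the sign of $\xi_n$. It is therefore enough to treat the upper tail.

\medskip\noindent{\bf Upper bound.}
Pass to a subsequence along which $\xi_n$ converges in law to some $\xi$, necessarily centred. Let $I=\Phi'\circ\Phi^{-1}$, which satisfies $I''=-1/I$. Let $f$ be smooth, with bounded first and second derivatives and with values in a compact subset of $(0,1)$. We claim that
\begin{equation}\label{eq:bobkov}
I(\E f(\xi))\le\E\sqrt{I(f(\xi))^2+f'(\xi)^2}.
\end{equation}
We adapt Bobkov's tensorization argument \cite{Bobkov}. Number the applicants $\omega_1,\dots,\omega_n$, and let $\E_i$ denote expectation given the first $i$. Put $F=f(\xi_n)$ and $M_i=\E_iF$. Let $w_i$ be the standard deviation of $F$ given all applicants except $\omega_i$, and put $u_i=\E_iw_i=\E_{i-1}w_i$. Both $M_i-M_{i-1}$ and $u_i$ are uniformly $O(n^{-1/2})$, and $\operatorname{Var}_{i-1}M_i\le u_i^2$ by Minkowski's inequality. Taylor's formula gives
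\begin{align*}
\E_{i-1}\sqrt{I(M_i)^2+u_i^2}&=I(M_{i-1})+\frac{u_i^2-\operatorname{Var}_{i-1}M_i}{2I(M_{i-1})}+O(n^{-3/2})\\
&\ge I(M_{i-1})-O(n^{-3/2}).
\end{align*}
Set $H_i=\big(I(M_i)^2+\sum_{l\le i}(\E_iw_l)^2\big)^{1/2}$. This is the Euclidean norm of the vector with coordinates $\sqrt{I(M_i)^2+u_i^2}$ and $\E_iw_l$, $l<i$. Jensen's inequality then gives $\E_{i-1}H_i\ge H_{i-1}-O(n^{-3/2})$. Summing over $i$,
\begin{equation}\label{eq:tensor}
I(\E F)\le\E\sqrt{I(F)^2+\textstyle\sum_iw_i^2}+O(n^{-1/2}).
\end{equation}

Suppose that $\omega_i$ belongs to group $s$. Adding it to $A\setminus\{\omega_i\}$ changes $N_0$ by $0$ or by $(-1)^s$, and a change requires $\omega_i$ to be selected. Given the other applicants, the change thus has variance at most $V(p_s(A\setminus\{\omega_i\}))$. Hence
\[
w_i^2\le\frac{V(p_s(A\setminus\{\omega_i\}))}v\,\big(f'(\xi_n)^2+O(n^{-1/2})\big).
\]
By Theorem~\ref{th:coupling}, the Glivenko--Cantelli theorem and the concentration of $N_s$, we have $p_s(A\setminus\{\omega_i\})\to\bar p_s$ in $L^1$, uniformly in $i$ by symmetry. So $\sum_iw_i^2$ is at most $f'(\xi_n)^2$ plus a term tending to $0$ in $L^1$, and \eqref{eq:tensor} implies \eqref{eq:bobkov}.

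Now take $f(x)=\Phi((t-x)/\delta)$. Inequality \eqref{eq:bobkov} still holds, as is seen by applying it to $\epsilon+(1-2\epsilon)f$ and letting $\epsilon\to0$. If $F_\delta$ is the distribution function of $\xi+\delta Z$, with $Z$ independent of $\xi$, it reads
\[
I(F_\delta(t))\le\sqrt{1+\delta^2}\,F_\delta'(t).
\]
Thus $\chi=F_\delta^{-1}\circ\Phi$ is increasing and $\sqrt{1+\delta^2}$-Lipschitz. Since $\E\chi(Z)=0$,
\[
\chi(z_{1-\alpha})=\E[\chi(z_{1-\alpha})-\chi(Z)]\le\sqrt{1+\delta^2}\,\E(z_{1-\alpha}-Z)_+=\sqrt{1+\delta^2}\,\gamma_\alpha .
\]
Letting $\delta\to0$ gives $\p(\xi>\gamma_\alpha)\le\alpha$ for every $\alpha$. As $\gamma_{\alpha'}<\gamma_\alpha$ for $\alpha'>\alpha$, we also have $\p(\xi\ge\gamma_\alpha)\le\alpha$. The portmanteau theorem gives the upper bound.

\medskip\noindent{\bf Sharpness.}
Let $\gamma<\gamma_\alpha$, and choose $\alpha'>\alpha$ with $\gamma_{\alpha'}>\gamma$. Choose $0<r_s<\min(\bar p_s,1/2)$ such that $v'=\sum_sn_sr_s(1-r_s)$ satisfies $\gamma_{\alpha'}\lim\sqrt{v'/v}>\gamma$. Give everybody a uniform score. In the rule below, $n_0$ and $n_1$ are fixed parameters.

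For any pool, count the members of group $s$ with score at most $r_s$, subtract $\lfloor n_sr_s\rfloor$, and truncate the result at $\pm\lfloor n^{2/3}\rfloor$. Call this number $X_s$. Give the two groups the quotas $J$ and $k_n-J$, where
\[
J=\lfloor n_0\bar p_0\rfloor+\min\big(X_0-X_1,\ \lfloor z_{1-\alpha'}\sqrt{v'}\rfloor\big),
\]
and select the lowest scores in each group up to its quota. The quotas are always $n_s\bar p_s+o(n)$. For large $n$, exactly $k_n$ people are therefore selected from a pool of sizes $n_0,n_1$, and $\E N_s/n_s\to\bar p_s$.

This rule is competitive for large $n$. If a newcomer leaves $J$ unchanged, (C1) and (C2) are clear. Otherwise the quota of the newcomer's group $s$ rises by one and the other quota falls by one. In that case the newcomer's rank within the group is at most $n_sr_s+n^{2/3}$, which is below the quota. So the newcomer is selected, no other decision in that group changes, and the other group loses at most one person.

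By the central limit theorem and boundedness in $L^2$,
\[
\frac{N_0-\E N_0}{\sqrt{v'}}\xrightarrow{d}\min(Z,z_{1-\alpha'})-\E\min(Z,z_{1-\alpha'}).
\]
The limit equals $\gamma_{\alpha'}$ with probability $\alpha'$. Hence the statistic of the theorem exceeds $\gamma$ with probability at least $\alpha'-o(1)$, and $\alpha'>\alpha$. \qed

\end{document}
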